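# Scalar Curvature and Asymptotic Unbiasedness of Two-Sample Tests Based on Geometric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhattacharya showed that in dimension $d\ge9$ the two-sample test based on the $K$-nearest neighbor graph has limiting power zero against certain local alternatives. We ask which geometric graphs and null densities have no such bad directions, among stabilizing graphs and smooth positive densities with regular tails. For unequal sample sizes and $d\ge8$, the $K$-nearest neighbor, Gabriel and relative neighborhood tests are asymptotically biased at every density. The Delaunay test is asymptotically unbiased if and only if the null is a spherical Student density with exactly $d$ degrees of freedom. Apart from a degenerate case, no graph is unbiased at any other density. The explanation is that the mean Delaunay degree in a sample from $f$ measures the scalar curvature of the metric $f^{2/d}|dx|^2$. As a by-product, the same Student densities asymptotically maximize every expected face number of the Delaunay triangulation.

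## 1. Introduction

Suppose that independent samples are drawn from densities $f$ and $g$ on $\mathbb R^d$, and that we wish to test
$$H_0:f=g\quad\text{versus}\quad H_1:f\ne g.$$
Friedman and Rafsky [11] proposed building the minimum spanning tree of the pooled data and rejecting when few edges join the two samples. Schilling [21] and Henze [14] studied the same procedure for the $K$-nearest neighbor ($K$-NN) graph. These tests are consistent, but their Pitman efficiency is zero [1].

Bhattacharya [2] found the local power of the $K$-NN test in parametric families with compact support. With $N$ observations, the detection threshold is $N^{-1/4}$ for $d\le8$. For $d\ge9$, a term that is linear in the direction of the alternative takes over. Where it is positive, the threshold improves to $N^{-1/2+2/d}$. Where it is negative, the power tends to zero between the scales $N^{-1/2+2/d}$ and $N^{-2/d}$. Kanekar [15] extended this picture to growing $K$, and Chen [5] studied Gaussian scale alternatives in growing dimension. The known remedies change the statistic [6, 7] or the rejection region [15].

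We keep the test as it is and ask a question that does not seem to have been considered: *for which graphs and which null densities is there no bad direction at all?*

### 1.1. Graph-based two-sample tests

Throughout, $d\ge3$, $\alpha\in(0,1)$, $p\in(0,1)$ and $q=1-p$ are fixed, and $\mathcal P_\lambda$ is a Poisson process on $\mathbb R^d$ with intensity function $\lambda$. We use the Poissonized setting of [2], in which the samples are independent processes $\mathcal P_{pNf}$ and $\mathcal P_{qNg}$. Their union $\mathcal Z_N$ has intensity $N\phi$, where $\phi=pf+qg$. Given $\mathcal Z_N$, the indicators $c_x$ of belonging to the first sample are independent, with means $pf(x)/\phi(x)$.

A graph functional $\mathscr G$ assigns to each finite set a directed graph on that set, without loops or repeated edges. An undirected edge is counted in both directions. If $E$ is the edge set of $\mathscr G(\mathcal Z_N)$, the test statistic is
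$$T=\sum_{(x,y)\in E}c_x(1-c_y).$$
Let $D^\uparrow_x$ and $D^\downarrow_x$ be the out-degree and in-degree of $x$, and let $D_x$ be their sum. Let $D_x^+$ count the points joined to $x$ in both directions, and put
$$w_x=qD_x^\uparrow-pD_x^\downarrow .$$
Writing $e_x=c_x-p$, we have
$$T-pq|E|=\sum_xe_xw_x-\sum_{(x,y)\in E}e_xe_y .\tag{1.1}$$
Under $H_0$ and given $\mathcal Z_N$, this has mean zero and variance
$$V=\sum_x\big\{pq\,w_x^2+p^2q^2(D_x^\uparrow+D_x^+)\big\}.$$
We study the conditionally centered test (see [2, Section 3.1]), which rejects when
$$W_N:=\frac{T-pq|E|}{\sqrt V}\le z_\alpha,\qquad z_\alpha=\Phi^{-1}(\alpha).\tag{1.2}$$

### 1.2. Stabilizing graphs

Let $\mathbb B(x,r)$ denote a closed ball, and write $\mathbb B_r=\mathbb B(0,r)$. For a locally finite set $\mathcal S$, let $R(\mathcal S)$ be the least integer $r\ge1$ such that the edges at $0$ in
$$\mathscr G\big(\{0\}\cup(\mathcal S\cap\mathbb B_r)\cup\mathcal A\big)$$
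are the same for all finite $\mathcal A\subset\mathbb R^d\setminus\mathbb B_r$. This is the radius of stabilization of Penrose and Yukich [20]. The event $\{R\le r\}$ depends only on $\mathcal S\cap\mathbb B_r$. On it, the edges at $0$ are well defined and lie in $\mathbb B_r$.

**Definition 1.1.** A graph functional is *admissible* if:

- it commutes with translations, dilations and signed permutations of the coordinates;
- $R(\mathcal P_1)$ has finite moments of all orders;
- the mean out-degree $m$ of the origin in $\mathcal P_1\cup\{0\}$ is positive.

The following graphs are admissible (Appendix C.1).

1. The *$K$-NN graph* has the edge $(x,y)$ if fewer than $K$ other points are closer to $x$ than $y$ is.
2. Let $\Omega$ be a bounded open set that contains the open ball with diameter $[0,\mathbf e_1]$ and is invariant under all isometries preserving $\{0,\mathbf e_1\}$. The *empty region graph* joins $x$ and $y$ if the similar copy of $\Omega$ based on $\{x,y\}$ contains no other point. The Gabriel and relative neighborhood graphs are examples.
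3. A set of $j+1$ points is a *Delaunay $j$-simplex* if it lies on the boundary of an empty open ball. The $1$-simplices form the *Delaunay graph*.

### 1.3. Summary of results

In this paper, a *Student density* is one of the form
$$f(x)\propto\big(s^2+\|x-x_0\|^2\big)^{-d},\qquad s>0,\ x_0\in\mathbb R^d.\tag{1.3}$$
This is the spherical $t$ density with $d$ degrees of freedom. Our results concern the smooth positive densities of Definition 2.1.

1. For every admissible graph, the linear term in the local power is determined by two constants $A$ and $B$ (Theorem 2.3). This gives the dichotomy of [2] for general graphs and unbounded supports.

2. Let $d\ge8$ and $(A,B)\ne(0,0)$. The test can be asymptotically unbiased at $f$ only if $2dB+(d+2)A=0$ and $f$ is a Student density (Theorem 3.1). The same relation between $A$ and $B$ decides whether the linear term vanishes in the spherical normal example of [2].

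3. The relation fails for the $K$-NN graph, and for every empty region graph when $p\ne q$. It holds for the Delaunay graph. For $p\ne q$ and every $d\ge8$, the Delaunay test is asymptotically unbiased exactly at the Student densities (Theorem 3.4).

4. For every $d\ge3$, the second term in the expected face numbers of the Delaunay triangulation is a negative multiple of the total scalar curvature of $f^{2/d}|dx|^2$. It is largest exactly for the Student densities (Corollary 3.5).

Curvature has appeared in random Delaunay triangulations before, in the work of Leibon [18] on surfaces and of Calka, Chapron and Enriquez [4] on Riemannian manifolds. There the construction uses the geodesic distance of a given metric. Here the triangulation is Euclidean, and the metric comes from the density.

### 1.4. Organization

Section 2 gives the local power for admissible graphs. Section 3 contains the classification and the examples. The proofs are in Appendices A–C.

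## 2. Local power for stabilizing graphs

We test $f=f_0$ against $g=f_{\theta_N}$, where $\theta_N\to0$ in a one-parameter family. In place of compact support, we assume that the densities vary on a local length scale $\ell(x)$, and that balls of this size rarely have very small mass.

**Definition 2.1.** A family $\{f_\theta\}_{|\theta|\le\theta_0}$ of positive densities, smooth in $(\theta,x)$, is *regular* if there are Borel functions $\ell>0$ and $H\ge1$ with the following properties.

**(R1)** If $\|y-x\|\le\ell(x)$, $i\le2$, $j\le4$ and $i+j\ge1$, then
$$\|\partial_\theta^i\nabla^jf_\theta(y)\|\le H(x)^i\,\ell(x)^{-j}f_\theta(x).$$

**(R2)** For every $s\in(0,1)$ and $k\ge1$,
$$\sup_\theta\int(f_\theta\ell^d)^{-s}f_\theta<\infty\quad\text{and}\quad\sup_\theta\int H^kf_\theta<\infty .$$

A single density is regular if the constant family is regular.

A *location–scale family* has the form $f_\theta(x)=(1+\theta s)^{-d}f\big((x-\theta\mu)/(1+\theta s)\big)$, with $s\in\mathbb R$ and $\mu\in\mathbb R^d$. Normal location–scale families are regular, with $\ell=c/(1+\|x\|)$ and $H=C(1+\|x\|)^2$. So are multivariate $t$ location–scale families with any degrees of freedom, with $\ell=c(1+\|x\|)$ and $H=C$.

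A *local score* $F$ is a function of the sets of in-neighbors and out-neighbors of the origin. We require it to be invariant under dilations and signed permutations, and bounded by a polynomial in the degree. Write $F(x,\mathcal S)$ for its value at the vertex $x$ of $\mathscr G(\mathcal S\cup\{x\})$, and let $\bar F=\mathbb EF(0,\mathcal P_1)$.

**Proposition 2.2.** *Let $\mathscr G$ be admissible and let $F$ be a local score. There are constants $A_F,B_F$, linear in $F$, such that for every regular density $f$ and every $x$,*
$$\mathbb EF(x,\mathcal P_{Nf})=\bar F+N^{-2/d}\,\mathcal L_Ff(x)+O(N^{-4/d}),$$
*where*
$$\mathcal L_Ff=f^{-2/d}\Big(A_F\frac{\Delta f}{f}+B_F\frac{\|\nabla f\|^2}{f^2}\Big).\tag{2.1}$$

For the score $w=qD^\uparrow-pD^\downarrow$ we write simply $A$, $B$ and $\mathcal L$. Let $\sigma^2>0$ be the value of $\bar F$ for $F=pqw^2+p^2q^2(D^\uparrow+D^+)$. Put $\dot f=\partial_\theta f_\theta|_{\theta=0}$. Whenever power is discussed, we assume that the Fisher information $\mathcal I=\int\dot f^2/f$ is positive. Define
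$$a=\frac{pq}{\sigma}\int\dot f\,\mathcal Lf,\qquad b=\frac{p^2q^2m\,\mathcal I}{\sigma},\qquad\tau=\min\Big\{\frac4d,\frac34\Big\}.$$

**Theorem 2.3.** *Let $\mathscr G$ be admissible and let $\{f_\theta\}$ be regular. There are numbers $a_N=aN^{-2/d}+O(N^{-\tau})$ such that, for every $\theta_N\to0$,*
$$W_N=\xi_N-(1+o_P(1))\sqrt N\,\big\{a_N\theta_N+(b+o_P(1))\theta_N^2\big\},\tag{2.2}$$
*where $\xi_N$ converges in distribution to $N(0,1)$. Consequently:*

*(a) Suppose that $a_N=o(N^{-1/4})$, which holds if $d\le7$, or if $d\le15$ and $a=0$. Then*
$$\text{the power tends to }\Phi(z_\alpha+bh^2)\text{ whenever }N^{1/4}\theta_N\to h\in[-\infty,\infty].\tag{2.3}$$

*(b) If $d=8$ and $N^{1/4}\theta_N\to h\in\mathbb R$, the power tends to $\Phi(z_\alpha+ah+bh^2)$.*

*(c) Let $d\ge9$ and $a\ne0$. If $N^{1/2-2/d}\theta_N\to h\in\mathbb R$, the power tends to $\Phi(z_\alpha+ah)$. If $N^{1/2-2/d}|\theta_N|\to\infty$, the power tends to*

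- *$0$, when $a\theta_N<0$ and $\limsup N^{2/d}|\theta_N|<|a|/b$;*
- *$1$, when $a\theta_N>0$ or $\liminf N^{2/d}|\theta_N|>|a|/b$.*

**Remark 2.4.** The proof gives $a_N=0$ in two cases. One is an undirected graph with $p=q$, where $w\equiv0$. The other is the untruncated normal location family. Its threshold is therefore $N^{-1/4}$ for all $d\ge3$ and all admissible graphs, as predicted for the $K$-NN graph in [2, Section 4.2.1].

## 3. Asymptotic unbiasedness

The test is *asymptotically unbiased in a family* if its power has lower limit at least $\alpha$ along every sequence $\theta_N\to0$. By passing to subsequences, (2.3) implies this property. The test is *asymptotically unbiased at $f$* if it is so in every regular family with $f_0=f$ and $\mathcal I>0$. Otherwise it is *asymptotically biased at $f$*. By Theorem 2.3(a), there is no bias when $d\le7$.

The metric $f^{2/d}|dx|^2$ is the unique metric conformal to the Euclidean one whose volume measure is $f\,dx$. Its scalar curvature is
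$$\operatorname{Scal}_f=-\frac{2(d-1)}d\,f^{-2/d}\Big(\frac{\Delta f}f-\frac{d+2}{2d}\,\frac{\|\nabla f\|^2}{f^2}\Big).\tag{3.1}$$
Comparing with (2.1),
$$\mathcal Lf=-\frac{dA}{2(d-1)}\operatorname{Scal}_f+\Theta\,f^{-2/d}\|\nabla\log f\|^2,\qquad\Theta:=B+\frac{d+2}{2d}A.\tag{3.2}$$
We call the test *conformal* if $\Theta=0$, and *flat* if $A=B=0$.

**Theorem 3.1.** *Let $d\ge8$ and let $\mathscr G$ be admissible.*

*(a) If the test is not conformal, it is asymptotically biased at every regular density. Moreover, $a\neq0$ in the spherical normal family $N(0,(1+\theta)^2\mathrm I_d)$.*

*(b) If the test is conformal but not flat, it is asymptotically biased at every regular density that is not a Student density.*

*(c) Let $d\le15$. If the test is conformal, then (2.3) holds in every regular family through a Student density, and in every regular location–scale family. If the test is flat, then (2.3) holds in every regular family.*

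*In (a) and (b), the bias occurs in a family with $a\ne0$. For $d\ge9$ the power therefore tends to zero on the range given in Theorem 2.3(c).*

For $8\le d\le15$ this classification is complete, and the following are equivalent:

- the test is conformal;
- it is asymptotically unbiased at some regular density;
- it is asymptotically unbiased in the spherical normal family;
- it is asymptotically unbiased in all regular location–scale families.

### 3.1. Proof outline

The conditional mean of the first sum in (1.1) is approximately $-pqN^{1-2/d}\theta\int\dot f\,\mathcal Lf$. That of the second sum is approximately $p^2q^2m\mathcal IN\theta^2$. At the scale $\theta\asymp N^{-1/4}$, the first is at least as large as the second once $d\ge8$. Unbiasedness then forces $\mathcal Lf$ to be orthogonal to every $\dot f$, and hence constant.

In the main case, this is a Lane–Emden equation $-\Delta v=v^P$ for a power $v$ of $f$, and the graph determines the exponent $P$. Below the Sobolev exponent there is no positive solution. Above it, no solution gives an integrable $f$. The Sobolev exponent itself corresponds to $\Theta=0$, and its solutions give (1.3).

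### 3.2. Example: Nearest neighbor and empty region graphs

**Proposition 3.2.** *The $K$-NN test is not conformal for any $K$ and $p$. No empty region test is conformal when $p\ne q$. For $d\ge8$, these tests are therefore asymptotically biased at every regular density.*

For the $K$-NN graph the proof gives
$$\mathcal Lf=\frac{p(d+2)C_{K,2}}{2d(d-2)}\,\frac{\Delta(f^{1-2/d})}{f},\tag{3.3}$$
where $C_{K,2}$ is the mean sum of squared lengths of the edges leaving $0$ in $\mathcal P_1\cup\{0\}$. After a formal integration by parts, this agrees with the linear term in [2, Theorem 4.2]. The quadratic term printed there has an extra factor $2$, which appears to come from omitting the $\frac12$ in the Taylor expansion of the mean.

### 3.3. Example: The Delaunay graph

For $1\le j\le d$, let $S_j$ be the number of Delaunay $j$-simplices containing a given vertex. In particular, $S_1$ is its number of neighbors.

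**Theorem 3.3.** *For every $d\ge3$ and $1\le j\le d$, there is a constant $c_{d,j}>0$ such that, for every regular density $f$ and every $x$,*
$$\mathbb ES_j(x,\mathcal P_{Nf})=\bar S_j-c_{d,j}N^{-2/d}\operatorname{Scal}_f(x)+O(N^{-4/d}).$$

Since $w=(q-p)S_1$, the Delaunay test is conformal, and it is not flat when $p\ne q$. For this graph, unbiasedness at the Student densities holds without the restriction $d\le15$.

**Theorem 3.4.** *Let $d\ge8$ and $p\ne q$. The Delaunay test is asymptotically unbiased at a regular density $f$ if and only if $f$ is a Student density. In that case (2.3) holds in every regular family through $f$.*

These densities are also extremal for the triangulation itself. Put $Y(f)=\int\operatorname{Scal}_f\,f$.

**Corollary 3.5.** *Let $d\ge3$ and $1\le j\le d$, and let $f$ be regular. The expected number of Delaunay $j$-simplices of $\mathcal P_{Nf}$ is*
$$\frac1{j+1}\Big\{\bar S_jN-c_{d,j}Y(f)N^{1-2/d}\Big\}+O(N^{1-\tau}).$$
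*If $f$ is not a Student density, then for all large $N$ this number is strictly smaller than it is for a Student density.*

**Remark 3.6.** Our results do not cover the minimum spanning tree, compact supports, or fixed sample sizes. For $d\ge16$, terms of order $N^{-4/d}$ can affect the power, and we do not claim Theorem 3.1(c) there.

## Appendix A. Proofs of Proposition 2.2 and Theorem 2.3

Constants may depend on $d$, $p$, the graph, the score and the family, but not on $N$, $\theta$ or $x$. We use the Mecke formula for Poisson processes [17, Chapter 4] throughout.

### A.1. Slowly varying intensities

Let $r\ge1$ be an integer and let $\varepsilon r^{d+1}\le\frac12$. Call an intensity $\lambda$ *$(\varepsilon,r)$-slow* if $\lambda(0)=1$ and $\|\nabla^j\lambda\|\le\varepsilon^j$ on $\mathbb B_r$ for $1\le j\le4$. Write $\mathbb E_\lambda$ for expectation under $\mathcal P_\lambda$, and put $F^{(r)}=F\mathbf 1\{R\le r\}$, evaluated at the origin.

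**Lemma A.1.** *There are constants $A_F,B_F$, linear in $F$, such that for every $k$, uniformly in $\varepsilon$, $r$ and $(\varepsilon,r)$-slow intensities $\lambda,\lambda'$:*

*(a) $\mathbb P_\lambda(R>r)=O(r^{-k})$;*

*(b) $|\mathbb E_\lambda F^{(r)}-\mathbb E_{\lambda'}F^{(r)}|\le C\sup_{\mathbb B_r}\|\nabla\lambda-\nabla\lambda'\|$;*

*(c) $\mathbb E_\lambda F^{(r)}=\bar F+A_F\Delta\lambda(0)+B_F\|\nabla\lambda(0)\|^2+O(\varepsilon^4+r^{-k})$.*

*Proof.* The variable $F_n=F\mathbf 1\{R=n\}$ depends only on the points in $\mathbb B_n$, and is bounded by a polynomial in their number. Since $R(\mathcal P_1)$ has all moments, $\|F_n\|:=(\mathbb E_1F_n^2)^{1/2}$ decays faster than every power of $n$.

For $n\le r$, let $\zeta=(\lambda-1)\mathbf 1_{\mathbb B_n}$. Then $\|\zeta\|_2\le C\varepsilon n^{1+d/2}\le C$. The likelihood ratio of $\mathcal P_\lambda$ with respect to $\mathcal P_1$ on $\mathbb B_n$ is
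$$e^{-\int\zeta}\prod_{z\in\mathcal P_1}(1+\zeta(z))=\sum_{j\ge0}\frac{I_j(\zeta^{\otimes j})}{j!}.$$
Here $I_j$ is the multiple Wiener–Itô integral, and $\mathbb E_1I_j(\psi)^2\le j!\|\psi\|_2^2$ (see [17, Chapters 12, 18 and 19] for this standard perturbation method). The likelihood ratio has second moment $e^{\|\zeta\|_2^2}\le C$. Taking $n=r$ and applying the Cauchy–Schwarz inequality proves (a).

Define symmetric multilinear forms on $L^2(\mathbb B_n)$ by
$$Q_{n,j}(\psi_1,\dots,\psi_j)=\frac1{j!}\,\mathbb E_1\big[F_nI_j(\psi_1\otimes\dots\otimes\psi_j)\big].$$
They are invariant under signed permutations of the coordinates, and they satisfy
$$\mathbb E_\lambda F_n=\sum_{j\ge0}Q_{n,j}(\zeta,\dots,\zeta),\qquad\|Q_{n,j}\|\le\frac{\|F_n\|}{\sqrt{j!}}.\tag{A.1}$$
Hence $|\mathbb E_\lambda F_n-\mathbb E_{\lambda'}F_n|\le C\|F_n\|\,\|\lambda-\lambda'\|_{L^2(\mathbb B_n)}$. Since $\lambda(0)=\lambda'(0)$, summing over $n\le r$ proves (b).

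For (c), write $\zeta=\zeta_1+\zeta_2+\zeta_3+\zeta_4$, where $\zeta_1,\zeta_2,\zeta_3$ are the homogeneous Taylor terms at $0$ and $\zeta_4$ is the remainder. Then $\|\zeta_i\|_2\le C(\varepsilon n^{d+1})^i$. Expand (A.1) and group the terms by the sum of their indices $i$.

The terms with sum at least $4$ contribute $O(\|F_n\|\varepsilon^4n^{4d+4})$ in total. Those with sum $1$ or $3$ vanish by the symmetry $z\mapsto-z$. By invariance under signed permutations, those with sum $2$ contribute
$$\tfrac12Q_{n,1}(z_1^2)\,\Delta\lambda(0)+Q_{n,2}(z_1,z_1)\,\|\nabla\lambda(0)\|^2 .$$
Put $A_F=\frac12\sum_{n\ge1}Q_{n,1}(z_1^2)$ and $B_F=\sum_{n\ge1}Q_{n,2}(z_1,z_1)$. In these two series, and in $\bar F=\sum_n\mathbb E_1F_n$, the terms with $n>r$ sum to $O(r^{-k})$. This proves (c). ∎

### A.2. Localization

The pooled densities $\phi_\theta=pf+qf_\theta$ form a regular family with the same $\ell$ and $H$. Define
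$$\rho_\theta(x)=(N\phi_\theta(x))^{-1/d},\qquad\varepsilon_\theta(x)=\frac{\rho_\theta(x)}{\ell(x)},\qquad\lambda_{\theta,x}(z)=\frac{\phi_\theta(x+\rho_\theta(x)z)}{\phi_\theta(x)}.$$
The rescaled process $(\mathcal Z_N-x)/\rho_\theta(x)$ has intensity $\lambda_{\theta,x}$. Let $R_x$ be its radius of stabilization. By (R2) and Hölder's inequality, for $k\ge0$ and $s\in(0,1)$,
$$\int H^k\varepsilon_\theta^{ds}\phi_\theta=O(N^{-s}).\tag{A.2}$$

Let $r=\lceil N^\delta\rceil$. Finitely many powers $r^C$ appear below, with exponents that do not depend on $\delta$. We fix $\delta\in(0,\frac13)$ so small that all of them are at most $N^{1/100}$ for large $N$. Call $x$ *good* if it lies in
$$G_\theta=\{x:\varepsilon_\theta(x)\le r^{-d-2}\},$$
and *bad* otherwise. At a bad point, $1+\varepsilon_\theta^2\le2(r^{d+2}\varepsilon_\theta)^{d(1-\delta)}$. Therefore (A.2) gives
$$N\int_{G_\theta^c}H(1+\varepsilon_\theta^2)\,\phi_\theta\le r^C.\tag{A.3}$$

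At a good point, $\lambda_{\theta,x}$ is $(\varepsilon_\theta(x),r)$-slow by (R1). Let $m^F_\theta(x)=\mathbb E_{\lambda_{\theta,x}}F^{(r)}$. Lemma A.1(c) gives, uniformly on $G_\theta$,
$$m_\theta^F=\bar F+N^{-2/d}\mathcal L_F\phi_\theta+O(\varepsilon_\theta^4+N^{-2}).\tag{A.4}$$
Also $N^{-2/d}|\mathcal L_F\phi_\theta|\le C\varepsilon_\theta^2$ everywhere. In particular, $m_\theta^F\to\bar F$ uniformly on $G_\theta$.

*Proof of Proposition 2.2.* Take $\theta=0$. A fixed point $x$ is good for large $N$. The score is bounded by a polynomial in $|\mathcal Z_N|$, so by Lemma A.1(a) and the Cauchy–Schwarz inequality, truncating at $R_x\le r$ changes its mean by $O(N^{-2})$. Now use (A.4). ∎

For $\psi\in L^2(\phi_\theta)$, put
$$\Sigma(\psi,F)=\sum_{x\in\mathcal Z_N\cap G_\theta}\psi(x)F(x,\mathcal Z_N)\mathbf 1\{R_x\le r\}.$$

**Lemma A.2.** *(a) For every $k$, the following hold with probability $1-O(N^{-k})$: every good vertex has $R_x\le r$, there are at most $r^C$ bad vertices, and all degrees are at most $r^C$. On this event, if $|\psi|\le1$, then*
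$$\sum_{x\in\mathcal Z_N}\psi(x)F(x,\mathcal Z_N)=\Sigma(\psi,F)+O(r^C).$$

*(b) We have*
$$\mathbb E\Sigma(\psi,F)=N\int_{G_\theta}\psi\,m_\theta^F\phi_\theta,\qquad\operatorname{Var}\Sigma(\psi,F)\le r^CN\int\psi^2\phi_\theta .$$

*Proof.* For good $x$, write $\mathbb B^x=\mathbb B(x,r\rho_\theta(x))$. By (R1), $\phi_\theta/\phi_\theta(x)\in[\frac12,\frac32]$ on $\mathbb B(x,\ell(x)/2)$. This ball contains $\mathbb B(x,3r\rho_\theta(x))$, which therefore holds $O(r^d)$ points on average. If $x,y$ are good and $\mathbb B^x$ meets $\mathbb B^y$, then $\phi_\theta(x)\le3\phi_\theta(y)$, and hence
$$\|y-x\|\le3r\rho_\theta(x).\tag{A.5}$$

(a) The first assertion follows from Lemma A.1(a) and the Mecke formula. The second follows from (A.3) and a Poisson tail bound. Similarly, with the required probability, $\mathbb B(x,3r\rho_\theta(x))$ contains at most $r^{d+1}$ points for every good vertex $x$.

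If two good vertices $x,y$ are adjacent to a vertex $z$, then $z\in\mathbb B^x\cap\mathbb B^y$. By (A.5), every vertex thus has at most $r^{d+1}$ good neighbors. This bounds the degrees, and the last claim follows.

(b) The mean is given by the Mecke formula. The truncated score at $x$ depends only on the points in $\mathbb B^x$. Its second moment is at most $r^C$, even after one more point is inserted. By the bivariate Mecke formula and independence on disjoint balls, the variance is at most
$$r^CN\int\psi^2\phi_\theta+r^CN^2\iint_{x,y\in G_\theta,\ \mathbb B^x\cap\mathbb B^y\ne\emptyset}|\psi(x)\psi(y)|\,\phi_\theta(x)\phi_\theta(y)\,dx\,dy .$$
Now use $2|\psi(x)\psi(y)|\le\psi(x)^2+\psi(y)^2$ and (A.5). ∎

### A.3. Proof of Theorem 2.3

Write $\theta=\theta_N$, and work on the event in Lemma A.2(a). That lemma gives $|E|/N\to m$ and $V/N\to\sigma^2$ in probability. The conditional mean of $e_x$ is
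$$\eta(x)=pq\,\frac{f(x)-f_\theta(x)}{\phi_\theta(x)}.$$
This is a $1$-Lipschitz function of $\log(f_\theta/f)$ that vanishes at zero. Integrating $\partial_t\log f_t$ and using (R1), we get for $\|y-x\|\le\ell(x)/2$,
$$|\eta(y)|\le2|\theta|H(x),\qquad|\eta(y)-\eta(x)|\le6|\theta|H(x)\frac{\|y-x\|}{\ell(x)}.\tag{A.6}$$
By (1.1),
$$\mathbb E[T\mid\mathcal Z_N]-pq|E|=\sum_x\eta(x)w_x-\sum_{(x,y)\in E}\eta(x)\eta(y).\tag{A.7}$$

Let $\mathcal U=\{x:|\theta|H(x)\le1\}$. On $\mathcal U$, the ratios $f_t/f$ and $\phi_t/f$ lie in $[e^{-1},e]$ for $|t|\le|\theta|$, and $|f_\theta-f|\le e|\theta|Hf$. By (R1) and (R2), we also have
$$\int_{\mathcal U^c}\phi_\theta=O(|\theta|^3),\qquad\int|f_\theta-f-\theta\dot f|=O(\theta^2).\tag{A.8}$$
In particular, $\int\dot f=0$.

**Step 1: Fluctuations of the labels.** Take independent uniform variables $U_x$. Set $c_x=\mathbf 1\{U_x\le p+\eta(x)\}$ and $c_x^0=\mathbf 1\{U_x\le p\}$, and let $T^0$ be the statistic computed from $c^0$. The contributions of an edge $(x,y)$ to $T$ and $T^0$ differ with conditional probability at most $|\eta(x)|+|\eta(y)|$. Disjoint edges contribute independently. By (A.6),
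$$\operatorname{Var}(T-T^0\mid\mathcal Z_N)\le\sum_{(x,y)\in E}(D_x+D_y)\big(|\eta(x)|+|\eta(y)|\big)\le4|\theta|\,\Sigma(H,D^2)+r^C=o_P(N).$$

We use the following bound of Chen and Shao [8]. Consider $n$ centered variables bounded by $t$, with a dependency graph of degree at most $M$, where $M\geq1$. If their sum has variance one, its Kolmogorov distance from $N(0,1)$ is at most $CM^{10}nt^3$.

Apply this conditionally to $\xi_N^0=(T^0-pq|E|)/\sqrt V$, with $n=|E|$, $t=V^{-1/2}$ and $M=2N^{1/100}$. The bound tends to zero in probability. Thus $\xi_N^0$ is asymptotically standard normal, and
$$T-\mathbb E[T\mid\mathcal Z_N]=\sqrt V\,\xi_N^0+o_P(\sqrt N).\tag{A.9}$$

**Step 2: The quadratic term.** An edge leaving a good vertex $x$ has length at most $r\rho_\theta(x)\le\ell(x)/r$. By (A.6),
$$\sum_{(x,y)\in E}\eta(x)\eta(y)=\Sigma(\eta^2,D^\uparrow)+O\big(\theta^2r^{-1}\Sigma(H^2,D^\uparrow)\big)+O(r^C).$$
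Dominated convergence on $\mathcal U$, together with (A.8), gives $\int\eta^2\phi_\theta=(p^2q^2\mathcal I+o(1))\theta^2$. Also $\int\eta^4\phi_\theta=O(\theta^4)$. Lemma A.2(b) and (A.3) now yield
$$\sum_{(x,y)\in E}\eta(x)\eta(y)=\big(p^2q^2m\mathcal I+o_P(1)\big)N\theta^2+o_P(\sqrt N).\tag{A.10}$$

**Step 3: The linear term.** The first sum in (A.7) equals $\Sigma(\eta,w)+O(r^C)$. The standard deviation of $\Sigma(\eta,w)$ is $O(N^{0.51}|\theta|)$. This is $o(\sqrt N+N\theta^2)$, because $2N^{3/4}|\theta|\le\sqrt N+N\theta^2$.

To find the mean, put $u_\theta=(m_\theta^w-\bar w)\mathbf 1_{G_\theta}$. By (A.4), $\sup|u_\theta|\to0$ and $\sup|u_0|\to0$. Since $\int(f-f_\theta)=0$, (A.3) gives
$$\mathbb E\Sigma(\eta,w)=pqN\int(f-f_\theta)\,u_\theta+O(r^C).$$
We replace $u_\theta$ by $u_0$, treating three regions separately.

First let $x\in\mathcal U\cap G_\theta\cap G_0$ and $|t|\le|\theta|$. Then $\varepsilon_t(x)\le2\varepsilon_0(x)$. Differentiate
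$$\nabla\lambda_{t,x}(z)=\rho_t(x)\,\frac{\nabla\phi_t(x+\rho_t(x)z)}{\phi_t(x)}$$
with respect to $t$. By (R1), the result has norm at most $H(3\varepsilon_t+r\varepsilon_t^2)\le CH/r$ on $\mathbb B_r$. Lemma A.1(b) gives $|u_\theta-u_0|\le C|\theta|H/r$, so the error from this region is $O(N\theta^2/r)$.

The error from the rest of $\mathcal U$ is $O(r^C)$, by (A.3) applied at $\theta$ and at $0$. The error from $\mathcal U^c$ is $O(N|\theta|^3)$, by (A.8).

The second bound in (A.8) now allows us to replace $f-f_\theta$ by $-\theta\dot f$, at a cost of $o(N\theta^2)$. Therefore
$$\sum_x\eta(x)w_x=-\sigma Na_N\theta+o_P(\sqrt N+N\theta^2),\qquad a_N:=\frac{pq}{\sigma}\int\dot f\,u_0 .\tag{A.11}$$
Combining (A.7) with (A.9)–(A.11) proves (2.2).

**Step 4: The coefficient $a_N$.** We have $|\dot f|\le Hf$, and $\varepsilon_0^4\le\varepsilon_0^{d\tau}$ on $G_0$. By (A.2)–(A.4),
$$\Big|\int\dot f\,\big(u_0-N^{-2/d}\mathcal Lf\big)\Big|\le C\int Hf\,(\varepsilon_0^{d\tau}+N^{-2})+C\int_{G_0^c}Hf\varepsilon_0^2=O(N^{-\tau}).$$
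Thus $a_N=aN^{-2/d}+O(N^{-\tau})$.

If $a_N=o(N^{-1/4})$, then $\sqrt Na_N\theta=o(1+\sqrt N\theta^2)$, and (a) follows from (2.2). Parts (b) and (c) follow by substitution, since $\tau>2/d$.

For Remark 2.4, center the normal location family at the origin. Then $f$ and $\ell$ are even, so $u_0$ is even. Since $\dot f$ is odd, $a_N=0$. ∎

## Appendix B. Proof of Theorem 3.1

Write $2^*=2d/(d-2)$. Let $\chi_L(x)=\chi(x/L)$, where $\chi$ is smooth, compactly supported and equal to $1$ on $\mathbb B_1$. Note that $\|\nabla\chi_L\|_d$ does not depend on $L$.

### B.1. A rigidity lemma

We use two results on positive $C^2$ solutions of $-\Delta v=v^P$ on $\mathbb R^d$.

- If $1<P<2^*-1$, there are none (Gidas and Spruck [12]).
- If $P=2^*-1$, each is proportional to $(s^2+\|x-x_0\|^2)^{-(d-2)/2}$ for some $s>0$ and $x_0$ (Caffarelli, Gidas and Spruck [3]).

**Lemma B.1.** *Let $(A,B)\ne(0,0)$, and let $f$ be a smooth positive density on $\mathbb R^d$ such that $\mathcal Lf$ is constant. Then $\Theta=0$ and $f$ is a Student density.*

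*Proof.* If $A=0$, then $\|\nabla f^{-1/d}\|$ is constant. This gives $f\ge c(1+\|x\|)^{-d}$ with $c>0$, which is not integrable. So $A\ne0$. With $\gamma=1+B/A$, the equation becomes
$$\Delta\log f+\gamma\|\nabla\log f\|^2=\kappa f^{2/d}$$
for a constant $\kappa$.

Suppose that $\gamma\le0$. Then $\Delta\log f\ge-|\kappa|f^{2/d}$. Hölder's inequality, applied outside a large fixed ball, shows that $\int_{\mathbb B_t}f^{2/d}=o(t^{d-2})$. By the divergence theorem, the mean of $\log f$ over $\partial\mathbb B_t$ has derivative at least $-o(1/t)$. By Jensen's inequality, the mean of $f$ over $\partial\mathbb B_t$ is then at least $t^{-o(1)}$. This contradicts integrability.

Hence $\gamma>0$. The function $v=f^\gamma$ lies in $L^{1/\gamma}$ and satisfies
$$\Delta v=\gamma\kappa\,v^P,\qquad P=1+\frac2{d\gamma}.$$
Suppose that $\kappa\ge0$. Then $v$ is subharmonic, and the local maximum principle [13, Theorem 9.20] gives $v(0)^{1/\gamma}\le Ct^{-d}\int_{\mathbb B_t}v^{1/\gamma}$ for all $t$. This forces $v(0)=0$, a contradiction. So $\kappa<0$, and after multiplying $v$ by a constant we have $-\Delta v=v^P$.

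By the first result above, $P\ge2^*-1$. Equality means that $\gamma=(d-2)/(2d)$, that is, $\Theta=0$. In that case the second result gives (1.3).

It remains to exclude $P>2^*-1$, which is equivalent to $1/\gamma>2^*$. We use the contraction method for improving integrability (see [9]). Let $\Gamma$ be the Newtonian kernel. Since $v$ is positive and superharmonic, the Riesz decomposition gives $v=\Gamma*v^P+c$ with $c\ge0$. As $v\in L^{1/\gamma}$, we have $c=0$. Thus $v=v_1+\mathcal Kv$, where
$$v_1=\Gamma*(v^P\mathbf 1_{\mathbb B_L}),\qquad\mathcal K\psi=\Gamma*(v^{P-1}\mathbf 1_{\mathbb B_L^c}\psi).$$

The function $v^{P-1}$ is a multiple of $f^{2/d}$, so it lies in $L^{d/2}$. For $d/(d-2)<t<\infty$, the Hardy–Littlewood–Sobolev and Hölder inequalities give
$$\|\mathcal K\psi\|_t\le C_t\,\|v^{P-1}\mathbf 1_{\mathbb B_L^c}\|_{d/2}\,\|\psi\|_t .$$
For large $L$, the operator $\mathcal K$ is therefore a contraction on both $L^{1/\gamma}$ and $L^{2^*}$. Both spaces contain $v_1$, since $v_1\le C(1+\|x\|)^{2-d}$. It follows that $v=\sum_{n\ge0}\mathcal K^nv_1\in L^{2^*}$. By Hölder's inequality, $\int v^{P+1}=\int v^{P-1}v^2<\infty$.

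Testing the equation against $v\chi_L^2$ gives
$$\int\|\nabla(v\chi_L)\|^2=\int v^{P+1}\chi_L^2+\int v^2\|\nabla\chi_L\|^2 .$$
The last integral tends to zero as $L\to\infty$, because $v\in L^{2^*}$. Hence $\int\|\nabla v\|^2=\int v^{P+1}<\infty$. For such a solution, Pohozaev's identity states that
$$\frac{d-2}2\int\|\nabla v\|^2=\frac d{P+1}\int v^{P+1}.$$
Thus $P+1=2^*$, a contradiction. ∎

For later use, let $f_*(x)=C_*(1+\|x\|^2)^{-d}$ be the standard Student density. Differentiation gives, for every local score $F$,
$$\mathcal L_Ff_*(x)=2d\,C_*^{-2/d}\Big\{-dA_F+\big((d+2)A_F+2dB_F\big)\|x\|^2\Big\}.\tag{B.1}$$
The same calculation, followed by a translation and a dilation, shows that every Student density has constant scalar curvature.

### B.2. Location–scale families

The second part of the next lemma is a form of the Kazdan–Warner identity [16].

**Lemma B.2.** *If $f$ is regular and $v=f^{1/2^*}$, then*
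$$Y(f)=\frac{4(d-1)}{d-2}\int\|\nabla v\|^2 .$$
*In every regular location–scale family, $\int\dot f\operatorname{Scal}_f=0$.*

*Proof.* Formula (3.1) can be written as $f\operatorname{Scal}_f=-\frac{4(d-1)}{d-2}v\Delta v$. Put $v_\theta=f_\theta^{1/2^*}$. By (R1),
$$\|\partial_\theta^i\nabla^jv_\theta\|\le CH^i\ell^{-j}v_\theta\qquad(i,j\le2).$$
By (R2) and Hölder's inequality, $\sup_\theta\int H^2\ell^{-2}v_\theta^2<\infty$. Both $v$ and $\dot v=v\dot f/(2^*f)$ lie in $L^{2^*}$. For $\psi\in\{v,\dot v\}$ we therefore have
$$\int|\psi|\,\|\nabla v\|\,\|\nabla\chi_L\|\le\|\psi\mathbf 1_{\mathbb B_L^c}\|_{2^*}\|\nabla v\|_2\|\nabla\chi_L\|_d\to0.$$
This justifies the identity $\int\nabla\psi\cdot\nabla v=-\int\psi\Delta v$. Taking $\psi=v$ proves the first claim.

The same bounds and Taylor's formula give
$$\int\|\nabla v_\theta\|^2=\int\|\nabla v\|^2+2\theta\int\nabla\dot v\cdot\nabla v+O(\theta^2).$$
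In a location–scale family, a change of variables shows that the left side does not depend on $\theta$. Hence $\int\dot v\Delta v=0$, which is the second claim. ∎

### B.3. Completing the proof

Suppose that $f$ is regular and $\mathcal Lf$ is not constant. Choose a smooth, compactly supported $\psi$ with $\int\psi=0$ and $\int\psi\,\mathcal Lf\ne0$. We check that $f_\theta=f+\theta\psi$ is regular for small $\theta_0$.

On $\mathbb B(x,\ell(x)/2)$ we have $f/f(x)\in[\frac12,\frac32]$. Since $\int f=1$, this gives $f(x)\ell(x)^d\le C$. If the ball meets the support of $\psi$, then $f(x)$ is bounded below, and so $\ell(x)$ is bounded above. Hence $\|\nabla^j\psi\|\le C\ell(x)^{-j}f(x)$ on this ball, for all $x$ and $j\le4$. Conditions (R1) and (R2) follow, with a small multiple of $\ell$ and a constant $H$.

This family has $\mathcal I>0$ and $a\ne0$. It is asymptotically biased by Theorem 2.3(b) with $h=-a/(2b)$ if $d=8$, and by Theorem 2.3(c) if $d\ge9$. Together with Lemma B.1, this proves (b) and the first assertion of (a).

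In the spherical normal family, $\dot f=(\|x\|^2-d)f$. By (3.2) and Lemma B.2,
$$\int\dot f\,\mathcal Lf=\Theta\int(\|x\|^2-d)\,\|x\|^2f^{1-2/d}\,dx .$$
The function $f^{1-2/d}$ is proportional to the $N(0,t\mathrm I_d)$ density with $t=d/(d-2)>1$. So the last integral is a positive multiple of $t^2d(d+2)-td^2>0$. This completes (a).

If the test is conformal, then $\mathcal Lf$ is a multiple of $\operatorname{Scal}_f$. Thus $a=0$ at a Student density, because $\int\dot f=0$, and $a=0$ in a location–scale family, by Lemma B.2. If the test is flat, then $a=0$ always. Part (c) now follows from Theorem 2.3(a). ∎

## Appendix C. Proofs for the examples

### C.1. Admissibility

We use the standard cone argument. Cover $\mathbb R^d$ by finitely many cones with apex $0$, nonempty interior and angular diameter at most $\pi/3$. If $z$ and $y$ lie in one cone and $0<\|z\|<\|y\|$, then $\|z-y\|<\|y\|$.

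Suppose that each cone contains $K$ points of $\mathcal S\cap\mathbb B_t$ other than $0$, where we take $K=1$ for the Delaunay and empty region graphs. Then all $K$-NN edges at $0$ have length at most $t$. Every empty open ball with $0$ on its boundary has radius at most $t$, so Delaunay and empty region edges at $0$ have length at most $2t$. These bounds persist when points are added. In each case the presence of such edges is decided within $\mathbb B_{Ct}$, and so $R\le\lceil Ct\rceil$.

For an intensity bounded below, the supposition fails with probability at most $Ce^{-ct^d}$. The remaining conditions in Definition 1.1 are immediate.

### C.2. Proof of Proposition 3.2

For an intensity $\lambda$, the mean in-degree of the origin is
$$\int\lambda(y)\,\pi\Big(\int_{\Omega_y}\lambda\Big)\,dy .\tag{C.1}$$
For the $K$-NN graph, $\Omega_y=\mathbb B(y,\|y\|)$ and $\pi(t)=e^{-t}\sum_{i<K}t^i/i!$. For an empty region graph, $\Omega_y$ is the region based on $\{0,y\}$ and $\pi(t)=e^{-t}$.

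The volume $\omega$ of $\Omega_y$ is proportional to $\|y\|^d$. Write its centroid as $cy$, and the average of $\|z\|^2$ over it as $J\|y\|^2$.

Take $\lambda(z)=\Lambda(\varepsilon z)$, where $\Lambda$ is smooth, $\Lambda(0)=1$, $\frac12\le\Lambda\le\frac32$, and the first four derivatives of $\Lambda$ are bounded by $1$. Let $r=\lfloor\varepsilon^{-1/(d+2)}\rfloor$. By Section C.1, truncating at $R\le r$ changes (C.1) by $o(\varepsilon^2)$. So Lemma A.1(c) identifies the constants from the second-order Taylor term of (C.1) in $\varepsilon$.

Since $\pi$ and its derivatives decay exponentially, we may expand under the integral. After averaging over the direction of $y$, that term is
$$\frac1{2d}\int\|y\|^2\Big\{\big(\pi(\omega)+J\omega\pi'(\omega)\big)\Delta\lambda(0)+\big(2c\,\omega\pi'(\omega)+c^2\omega^2\pi''(\omega)\big)\|\nabla\lambda(0)\|^2\Big\}\,dy .$$
Put $s=2/d$ and $C_2=\int\|y\|^2\pi(\omega)\,dy>0$. The radial measure $\|y\|^2dy$ is proportional to $\omega^sd\omega$. Integration by parts therefore gives
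$$A_{D^\downarrow}=\frac{C_2}{2d}\big(1-(1+s)J\big),\qquad B_{D^\downarrow}=\frac{C_2}{2d}(1+s)\,c\,\big((2+s)c-2\big).$$
In this notation, the test is conformal when $B=-\frac12(1+s)A$.

For the $K$-NN graph, $c=1$, $J=1+d/(d+2)$ and $C_2=C_{K,2}$. The out-degree is constant, so
$$(A,B)=\frac{pC_2(1+s)}{2d}\,(1,-s).$$
This is (3.3). The test is not conformal, since $s\ne1$.

For an empty region graph, $w=(q-p)D^\downarrow$ and $c=\frac12$. When $p\ne q$, conformality reduces to $J=1/(d+2)$. But Jensen's inequality gives $J\ge c^2=\frac14>1/(d+2)$. ∎

### C.3. Proof of Theorem 3.3

Suppose that an open ball with $0$ on its boundary contains a point of the configuration. Shrinking the ball toward $0$ until it becomes empty shows that it contains a Delaunay neighbor of $0$. Hence $S_j$ is determined by the neighbors of the origin, and is a local score. We determine $A_{S_j}$ and $B_{S_j}$ by evaluating its mean under $f_*$.

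**Step 1: The mean is almost constant.** Inverse stereographic projection maps $\mathcal P_{Nf_*}$ to a uniform Poisson process on $\mathbb S^d$ with $N$ points on average. On the sphere, call a set a Delaunay simplex if it lies on the boundary of an empty open cap. Let $\mu_N$ be the mean number of such $j$-simplices containing an inserted point. By rotation invariance, $\mu_N$ does not depend on the point.

Caps correspond to balls, half-spaces and exteriors of balls in $\mathbb R^d$. If $R_x\le r$, no empty open half-space has $x$ on its boundary. Otherwise, adding a distant point along its normal would create a new edge at $x$. This also rules out an empty exterior of a ball with $x$ on its boundary, since it contains such a half-space.

The spherical and Euclidean counts at $x$ therefore agree on $\{R_x\le r\}$. Both are bounded by a polynomial in $|\mathcal Z_N|$. By Lemma A.1(a) and the Cauchy–Schwarz inequality,
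$$m_0^{S_j}(x)=\mu_N+O(N^{-2})\quad\text{uniformly on }G_0.\tag{C.2}$$

**Step 2: Expansion on the sphere.** Let $\nu(t)$ be the uniform probability of a cap of geodesic radius $\arcsin\sqrt t$. We use [10, Theorem 1] of Edelsbrunner and Nikitenko, summed over interval types. It states that the expected number of Delaunay $j$-simplices whose smallest empty circumscribed cap has radius at most $\pi/4$ is
$$\sum_{k=j}^dC_{j,k}\,N^{k+1}\int_0^{1/2}t^{kd/2-1}(1-t)^{(d-k-1)/2}e^{-N\nu(t)}\,dt .\tag{C.3}$$
Here the constants $C_{j,k}\ge0$ do not depend on $N$, and $C_{j,j}>0$.

Any other simplex requires an empty cap of radius $\pi/4$, so these contribute $O(e^{-cN})$ in expectation. By the Mecke formula, (C.3) therefore equals $N\mu_N/(j+1)+O(e^{-cN})$.

Since $\nu'(t)$ is proportional to $t^{d/2-1}(1-t)^{-1/2}$, there is a constant $c_0>0$ such that
$$\nu(t)=c_0t^{d/2}\Big(1+\frac{d}{2(d+2)}\,t+O(t^2)\Big).$$
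Substitute $y=\nu(t)$. Then $t^{kd/2-1}(1-t)^{(d-k-1)/2}dt$ is a positive multiple of
$$y^{k-1}\Big(1-\beta_k(y/c_0)^{2/d}+O(y^{4/d})\Big)dy,\qquad\beta_k=\frac{(k-1)d}{2(d+2)}+\frac{d-k}2 .$$
We have $\beta_k>0$ for every $1\le k\le d$, so the correction terms in (C.3) cannot cancel. Integrating against $e^{-Ny}$ gives
$$\mu_N=\mu-c_*N^{-2/d}+O(N^{-4/d}),\qquad c_*>0.\tag{C.4}$$

**Step 3: Identifying the constants.** Fix $x$ and compare (A.4) with (C.2) and (C.4). This gives $\mathcal L_{S_j}f_*(x)=-c_*$ for every $x$. By (B.1),
$$A_{S_j}>0\quad\text{and}\quad B_{S_j}=-\frac{d+2}{2d}A_{S_j}.$$
These constants do not depend on the density. The theorem follows from Proposition 2.2 and (3.1), with $c_{d,j}=dA_{S_j}/(2(d-1))$. ∎

### C.4. Proof of Theorem 3.4

By Theorem 3.3, the test is conformal and not flat. Theorem 3.1(b) gives the "only if" part.

Conversely, consider a regular family through a Student density. After a translation and a dilation, we may assume that $f=f_*$. The proof of (C.2) applies with the function $\ell$ of this family. Since $w=(q-p)S_1$, the function $u_0$ in (A.11) is within $O(N^{-2})$ of a bounded constant on $G_0$, and it vanishes elsewhere. Using $\int\dot f=0$ and (A.3),
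$$|a_N|\le C\int_{G_0^c}Hf+O(N^{-2})=O(N^{-3/4}).$$
Theorem 2.3(a) now gives (2.3) in every dimension. ∎

### C.5. Proof of Corollary 3.5

The number of $j$-simplices is $(j+1)^{-1}\sum_xS_j(x,\mathcal P_{Nf})$. By Lemma A.2, this sum has mean $N\int_{G_0}m_0^{S_j}f+O(r^C)$. The exceptional event in that lemma is negligible, because the sum is bounded by a polynomial in the number of points. Step 4 of Section A.3, with $f$ in place of $\dot f$ and $S_j$ in place of $w$, together with (A.3), gives the stated expansion.

By Lemma B.2, $Y(f)$ is a fixed positive multiple of $\|\nabla v\|_2^2$, where $v=f^{1/2^*}$ and $\|v\|_{2^*}=1$. We apply the sharp Sobolev inequality of Aubin and Talenti [19, Theorem 8.3]. It states that among positive functions with $\|v\|_{2^*}=1$, the minimizers of $\|\nabla v\|_2$ are exactly those proportional to $(s^2+\|x-x_0\|^2)^{-(d-2)/2}$.

Hence $Y(f)>Y(f_*)$ unless $f$ is a Student density. Since $c_{d,j}>0$ and $\tau>2/d$, the last assertion follows. ∎
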